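# Variable selection in sparse nonparametric models with an unknown smoothness class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function observed in Gaussian white noise of intensity $\varepsilon$ is a sum of at most $s=\lfloor p^{1-\beta}\rfloor$ out of $p=\binom dk$ possible $k$-variate components. The known sharp selection boundaries assume that the components lie in an ellipsoid with known axes. We let the active components, of norm at least $r$, share an ellipsoid whose position in a $D$-dimensional space is unknown, as happens with an unknown reproducing kernel. We assume that the semi-axes satisfy a polynomial decay condition and that the number $m$ of semi-axes of length at least $r$ satisfies $\log p\ll m\ll D$.

For $\sqrt{m\log p}\ll r^2/\varepsilon^2\ll\sqrt{D\log p}$, we show that the minimax Hamming risk is asymptotic to $\min\{s,\,D\varepsilon^4/\inf\|\theta\|_\infty^4\}$, the infimum being over admissible coefficient sequences. For $r^2/\varepsilon^2\asymp\sqrt{m\log p}$, we find the sharp boundary for recovering any given proportion of the components. It comes from a new extremal problem, in which a random matrix rate function replaces the usual fourth power. At this scale, almost full selection above the known-axes boundary remains possible if and only if $s\gg mD/\log p$. One selector, based on exhaustive search and using neither the ellipsoid nor $r$ nor $\beta$, attains all the bounds.

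*2020 MSC:* Primary 62G08; Secondary 62G20, 62H25, 60B20.

## 1. Introduction

Consider the Gaussian white noise model $X_\varepsilon=f+\varepsilon W$ on $[0,1]^d$ with
$$f(\mathbf t)=\sum_{u\in\mathcal U_{k,d}}\eta_uf_u(\mathbf t_u),\qquad \int_0^1f_u\,dt_j=0\quad(j\in u).$$
Here $\mathcal U_{k,d}$ consists of the $p=\binom dk$ subsets of $\{1,\dots,d\}$ of size $k$. The indicators $\eta_u\in\{0,1\}$ are unknown, and at most $s=\lfloor p^{1-\beta}\rfloor$ of them equal one, where $\beta\in(0,1)$. An estimator of $\eta$ is called a selector. It is *exact* if its Hamming risk is $o(1)$, and *almost full* if the risk is $o(s)$.

Suppose that the Fourier coefficients of every active $f_u$ lie in $\Theta(r)$, a Sobolev ellipsoid with the ball of radius $r$ removed, and put
$$a^2(r)=\frac1{2\varepsilon^4}\inf_{\theta\in\Theta(r)}\sum_l\theta_l^4. \tag{1}$$
For $\log p=o(\log\varepsilon^{-1})$, Stepanova and Turcicova [20] proved that the boundary for exact selection is $a(r)=(1+\sqrt{1-\beta})\sqrt{2\log p}$. The case $k=1$ is due to Ingster and Stepanova [12], and components of mixed orders are treated in [21]. For $k=1$, Butucea and Stepanova [6] showed that the boundary for almost full selection is
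$$a(r)=\sqrt{2\beta\log p}. \tag{2}$$
In the related detection problem, Kotekal and Gao [13] allow a general reproducing kernel and also adapt to the Sobolev index.

All these procedures use the basis in which the components are regular. For a single function this is unavoidable, since every function is regular in some basis. The model of [20], however, has many active components, and their classes are copies of one ellipsoid. The components can therefore reveal that ellipsoid collectively, even though we do not know which of them are active.

We determine how much can be learned in this way. Under the assumptions of Section 1.1, which involve an effective dimension $m$ and an ambient dimension $D$, there are three regimes.

- If $r^2/\varepsilon^2\asymp\sqrt{m\log p}$, the scale of (2), problem (1) is replaced by a new extremal problem that depends on the tolerated number of errors (Theorem 2).
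- If $\sqrt{m\log p}\ll r^2/\varepsilon^2\ll\sqrt{D\log p}$, the minimax risk tends to infinity, although $a(r)\gg\sqrt{\log p}$. Its exact asymptotics are given by an $\ell_\infty$ extremal problem (Theorem 1).
- If $r^2/\varepsilon^2\asymp\sqrt{D\log p}$ and $s\ll m^2/\log p$, regularity does not improve the boundary for almost full selection at all (Theorem 3).

To our knowledge, selection boundaries with unknown axes have not been obtained before. The nearest statistical work we know concerns estimation rates for matrices that are both sparse and of low rank [22].

The mechanism is the Baik–Ben Arous–Péché transition [2] for a spiked matrix of growing rank. Lemmas 3 and 4 below are versions, for arbitrary aspect ratios, of known results on outliers [3, 10] and on spherical integrals of sublinear rank [11]. The rank-one information formula appears in [14], and the subcritical likelihood ratio of fixed rank in [19]. We also borrow three ideas: stability selection [17], the use of reverse hypercontractivity to turn divergence bounds into exponential bounds [15], and the fractional-moment proof of soft covering [9].

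### 1.1. Regularity conditions

Let the components belong to a known $D$-dimensional space of $k$-variate functions satisfying the side conditions, such as trigonometric polynomials or step functions on a grid. In an orthonormal basis of that space, the model becomes
$$X_u=\eta_u\theta_u+\varepsilon\xi_u\in\mathbb R^D,\qquad u\in\mathcal U_{k,d},$$
with independent standard normal vectors $\xi_u$. For $0<c_1\le\dots\le c_D$, set
$$\Theta(r)=\Big\{\theta\in\mathbb R^D:\sum_lc_l^2\theta_l^2\le1,\ \|\theta\|\ge r\Big\},\qquad m=\#\{l:c_lr\le1\}.$$
We assume that **there is an unknown orthogonal matrix $O$ such that $\theta_u\in O\Theta(r)$ for every active $u$.**

All parameters except $\beta$ may depend on $\varepsilon$. Throughout, $p\to\infty$ and, for some fixed integer $A\ge2$,
$$c_{Al}\ge2c_l\quad\text{whenever }Al\le D,\qquad\qquad \log p\ll m\ll D. \tag{3}$$
The first condition holds for Sobolev, mixed-smoothness and analytic classes with fixed $k$. The second allows $d$ to grow much faster than any power of $\varepsilon^{-1}$ in the Sobolev case.

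### 1.2. Problem statement

The maximum and minimax Hamming risks are
$$R_\varepsilon(\tilde\eta)=\sup\ \mathrm E\sum_u|\tilde\eta_u-\eta_u|,\qquad R_\varepsilon=\inf_{\tilde\eta}R_\varepsilon(\tilde\eta).$$
The supremum is over all $\eta$ with $\sum_u\eta_u\le s$, all orthogonal $O$, and all $\theta_u\in O\Theta(r)$. The selectors in the infimum may depend on $(c_l)$, $r$ and $\beta$. Ours will not.

### 1.3. Notation

Limits are taken as $\varepsilon\to0$, and $x\ll y$ means $x=o(y)$. We write
$$L=\log p,\qquad \mu=r^2/\varepsilon^2.$$
For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\nu_1(M)\ge\nu_2(M)\ge\cdots$ are the singular values. We write $M'\prec M$ if $\sum_{l\le j}\nu_l(M')\le\sum_{l\le j}\nu_l(M)$ for all $j$. A function of a matrix is *invariant* if it depends only on the singular values. The letter $Z$ denotes a matrix with independent standard normal entries.

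If $\theta$ has at most $h$ nonzero coordinates, $M_h(\theta)$ denotes an $h\times D$ matrix whose nonzero singular values are the nonzero numbers $\sqrt h\,|\theta_l|/\varepsilon$.

## 2. Construction of the selector

For an $h\times D$ matrix $M$, let $\tilde M=UMV^\top$, where $U$ and $V$ are independent Haar orthogonal matrices. The likelihood ratio of $\tilde M+Z$ against $Z$, and the corresponding Kullback–Leibler divergence, are
$$\Lambda_M(Y)=\mathrm E\exp\big(\langle\tilde M,Y\rangle-\|M\|^2/2\big),\qquad K(M)=\mathrm E\log\Lambda_M(M+Z).$$

Put $\delta=L^{-1/2}$. Let $\mathcal W_h$ be the set of diagonal $h\times D$ matrices with nonincreasing diagonal, first entry $1$, and all diagonal entries in
$$\{0\}\cup\{(1+\delta)^{-i}:i=0,1,\dots,\ (1+\delta)^{-i}\ge\delta/p\}.$$
Then $\log\#\mathcal W_h=O(h\log L)$. For $w\in\mathcal W_h$ and an integer $j\ge1$, let $M_{w,j}$ be the positive multiple of $w$ with $K(M_{w,j})=j$. It exists because $K$ is convex (Lemma 1) and vanishes only at zero. Define
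$$T_h(Y)=\frac1{\#\mathcal W_h}\sum_{w\in\mathcal W_h}\sum_{j\ge1}\frac{\Lambda_{M_{w,j}}(Y)}{j(j+1)},\qquad\text{so that}\quad \mathrm E\,T_h(Z)=1.$$

Given vectors $(Y_u)$, let $Y_B$ be the matrix with rows $Y_u$, $u\in B$. Call a nonempty set $B\subset\mathcal U_{k,d}$ of size $h$ *suspicious* if
$$T_h(Y_B)\ge2^h\binom ph.$$
Among the smallest sets that meet every suspicious set, let $\pi_u(Y)$ be the proportion that contain $u$.

Finally, we average over a small artificial noise. With independent standard normal vectors $\zeta_v$, define
$$\hat\eta_u=\mathbb 1\{\mathrm E_\zeta\,\pi_u(Y)>\delta\},\qquad Y_v=\frac{X_v/\varepsilon+\sqrt\delta\,\zeta_v}{\sqrt{1+\delta}}. \tag{4}$$
Meeting all suspicious sets limits the number of missed components, and averaging removes almost all false selections. The selector depends only on $\varepsilon$, $D$ and $p$. Its computation requires exhaustive search.

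## 3. Main results

Conditions (3) are assumed in every statement of this section.

### 3.1. Exact asymptotics of the risk

Define
$$v(r)=\min_{\theta\in\Theta(r)}\max_l\theta_l^2,\qquad h_*=\frac{D\varepsilon^4}{v^2(r)}.$$
We shall see that $h_*\asymp Dm^2/\mu^2$.

**Theorem 1.**

(i) *If $\sqrt{mL}\ll\mu=O(\sqrt{DL})$, then $R_\varepsilon(\hat\eta)\le(1+o(1))\min(s,h_*)$.*

(ii) *If $\mu\ll\sqrt{DL}$, then $R_\varepsilon\ge(1-o(1))\min(s,h_*)$.*

*In particular, $R_\varepsilon\sim\min(s,h_*)$ whenever $\sqrt{mL}\ll\mu\ll\sqrt{DL}$.*

**Remark 1.** For the Sobolev ellipsoid of [20] with smoothness $\sigma$ and fixed $k$, one has $c_l\sim(2\pi)^\sigma(l/V_k)^{\sigma/k}$, where $V_k$ is the volume of the unit ball in $\mathbb R^k$. The minimizer in $v(r)$ is constant on an initial segment, which gives
$$h_*\sim\frac{V_k^2}{(2\pi)^{2k}}\Big(1+\frac{2\sigma}k\Big)^{k/\sigma}D\,\varepsilon^4\,r^{-4-2k/\sigma}.$$

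**Remark 2.** In part (ii), $h_*\gg m^2/L\to\infty$. Exact selection therefore requires $\mu\gtrsim\sqrt{DL}$, the order at which thresholding $\|X_u\|$ succeeds with no regularity assumption. Thus regularity with unknown axes does not improve the order of the exact selection boundary. Theorem 1 shows that it does help in selecting all but $h_*$ components.

### 3.2. Sharp selection boundaries

Let
$$\varphi(x)=\big(x^2-x^{-2}-4\log x\big)\,\mathbb 1\{x>1\}.$$
Differentiation shows that $\varphi$ is convex and that $\varphi(x)/x^2$ is nondecreasing. Also, $x^2-3x\le\varphi(x)\le x^2$ for $x\ge0$. For a tolerated number $h$ of errors, the analogue of (1) is
$$a_h^2(r)=\frac D{2h}\inf_{\theta\in\Theta(r)}\sum_l\varphi\Big(\sqrt{\frac hD}\,\frac{\theta_l^2}{\varepsilon^2}\Big). \tag{5}$$
Coordinates with $\theta_l^2\le\varepsilon^2\sqrt{D/h}$ contribute nothing to (5). The infimum may be restricted to $\|\theta\|=r$, so
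$$a^2(r)-\tfrac32\mu\sqrt{D/h}\le a_h^2(r)\le a^2(r). \tag{6}$$

**Theorem 2.** *Let $\mu\asymp\sqrt{mL}$, and let $h\le s$ be integers with $\log(s/h)=o(L)$.*

(i) *If $\liminf a_h(r)/\sqrt L>\sqrt{2\beta}$, then $R_\varepsilon(\hat\eta)\le(1+o(1))h$.*

(ii) *If $\limsup a_h(r)/\sqrt L<\sqrt{2\beta}$, then $R_\varepsilon\ge(1-o(1))h$.*

Taking $h=\lfloor\alpha s\rfloor$ gives the sharp boundary for each error proportion $\alpha\in(0,1)$. The next result says exactly when boundary (2) survives the loss of the axes.

**Corollary 1.** *Let $\mu\asymp\sqrt{mL}$ and $\liminf a(r)/\sqrt L>\sqrt{2\beta}$. Then almost full selection is possible if and only if $s\gg mD/L$, and in that case $\hat\eta$ achieves it.*

When there are few active components, nothing useful about the ellipsoid can be learned.

**Theorem 3.**

(i) *If $\liminf\mu/\sqrt{DL}>2\sqrt\beta$, then $R_\varepsilon(\hat\eta)=o(s)$.*

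(ii) *If $\limsup\mu/\sqrt{DL}<2\sqrt\beta$ and $s\ll m^2/L$, then $R_\varepsilon\sim s$.*

**Remark 3.** We do not determine the limit of $R_\varepsilon/s$ when $\mu\asymp\sqrt{DL}$ lies below the boundary of Theorem 3 and $s\asymp m^2/L$. The sharp constant for exact selection and the performance of polynomial-time selectors also remain open.

## 4. Proof of Theorems

We use Gaussian concentration and isoperimetry, the standard singular value inequalities in [4], and the following facts.

**(F1)** [7] If $Z$ is $N\times n$ with $N\ge n$, then $\sqrt N-\sqrt n\le\mathrm E\nu_n(Z)\le\mathrm E\nu_1(Z)\le\sqrt N+\sqrt n$.

**(F2)** Let $\mathcal T_\rho f(z)=\mathrm Ef(\rho z+\sqrt{1-\rho^2}Z)$, and take norms under the standard Gaussian measure. Then $\|\mathcal T_\rho f\|_2\le\|f\|_{1+\rho^2}$ [18]. If $f>0$, $b<a<1$ and $\rho^2=(1-a)/(1-b)$, then $\|\mathcal T_\rho f\|_b\ge\|f\|_a$ [5]. Here $\|f\|_0=\exp\mathrm E\log f$.

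**(F3)** [1, 16] Let $Z$ be $N\times n$ with $n\to\infty$ and $n/N\to y\in[0,1]$. The spectral distribution of $(Z^\top Z-NI)/\sqrt{Nn}$ converges weakly, in probability, to the standardized Marchenko–Pastur law $F_y$, which is the semicircle law if $y=0$. Its right endpoint is $2+\sqrt y$, and
$$\int\frac{F_y(dt)}{\lambda+\lambda^{-1}+\sqrt y-t}=\frac1{\lambda+\sqrt y},\qquad\lambda>1.$$

**(F4)** The information–mean square error identity [8] gives
$$K(M)=\int_0^1t\,\mathrm E\big\|\mathrm E[\tilde M\mid t\tilde M+Z]\big\|^2dt.$$

### 4.1. The divergence $K$

**Lemma 1.** *The function $K$ is convex, and $M'\prec M$ implies $K(M')\le K(M)$. Moreover, for $\gamma>0$ and $q>1$,*
$$\mathrm E\,\Lambda_{M'}(M+Z)^{-\gamma}\le e^{-\gamma K(M')}\quad\text{if }(1+\gamma)M'\prec M, \tag{7}$$
$$\log\mathrm E\,\Lambda_M(Z)^q\le(q-1)K(\sqrt q\,M). \tag{8}$$

*Proof.* If $g>0$ is invariant and $\mathrm Eg(Z)=1$, the variational formula for the divergence gives
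$$K(M)\ge\mathrm E\log g(M+Z). \tag{9}$$
Hence $K(M)=\max_{M'}\mathrm E\log\Lambda_{M'}(M+Z)$, a maximum of convex invariant functions of $M$. Every convex invariant function is monotone for $\prec$, because $M'\prec M$ means that $M'$ lies in the convex hull of the matrices $UMV^\top$.

For (7), put $\tau=\sqrt{1+\gamma}$ and $f(z)=\Lambda_{\tau M'}(M/\tau+z)$. A Gaussian integral gives $\mathcal T_{1/\tau}f(z)=\Lambda_{M'}(M+z)$. Since $\tau M'\prec M/\tau$, we have $\mathrm E\log f\ge K(\tau M')\ge K(M')$. Apply (F2) with $a=0$ and $b=-\gamma$.

For (8), put $J=\mathrm E\Lambda_M(Z)^q=\mathrm E\Lambda_M(M+Z)^{q-1}$ and $f(z)=\Lambda_M(M+z)^q/J$. Then $\|f\|_{1-1/q}=J^{1/(q-1)}$. Also, $\mathcal T_{1/\sqrt q}f(z)=g(\sqrt qM+z)$, where $g=\mathcal T_{1/\sqrt q}(\Lambda_M^q/J)$ is invariant and has mean one. Apply (F2) with $a=1-1/q$ and $b=0$, and then (9). ∎

In Lemmas 2–4 we transpose if necessary, so that $M$ is a diagonal $N\times n$ matrix with $N\ge n$ and rank at most $m_0$, where $1\le m_0\le n$. We write
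$$\nu_l=\nu_l(M),\qquad \lambda_l=\nu_l^2/\sqrt{Nn},\qquad y=n/N.$$

**Lemma 2.** *Let $\omega=\|M\|^2/(Nn)$ and $\kappa=(1+(m_0+1)/n)^2$. Then*
$$\frac1{72}\sum_{l:\lambda_l\ge576}\min\Big(\nu_l^2,\frac{\nu_l^4}N\Big)\le K(M)\le\frac3{2N}\sum_l\nu_l^4, \tag{10}$$
$$K(M)\ge\frac{Nn}2\big(\omega-\log(1+\omega)\big). \tag{11}$$
*If $\kappa\lambda_1^2<1$, then also*
$$K(M)\le\frac{\|M\|^4}{2Nn}\Big(\frac12+\frac\kappa{1-\kappa\lambda_1^2}-\frac1{1+2\omega}\Big). \tag{12}$$

*Proof.* Split $M+Z$ into its first $n$ rows $Y_1$ and the remaining rows $Z_2$. Then $\nu_l^2(M+Z)\ge\nu_l^2(Y_1)+\nu_n^2(Z_2)$. By (F1), $\mathrm E\nu_l(Y_1)\ge\nu_l-2\sqrt n$ and $\mathrm E\nu_n(Z_2)\ge\sqrt N-2\sqrt n$. Jensen's inequality gives $\mathrm E\nu_l(M+Z)\ge\sqrt{\nu_l^2+N}-3\sqrt n$.

Let $x_l=(\sqrt{\nu_l^2+N}-\sqrt N-4\sqrt n)_+$ and $F(Y)=\sum_lx_l\nu_l(Y)$. This function is $\|x\|$-Lipschitz, and $\mathrm EF(M+Z)-\mathrm EF(Z)\ge\|x\|^2$. By (9) with $g\propto e^F$, we get $K(M)\ge\|x\|^2/2$. If $\lambda_l\ge576$, then $\min(\nu_l,\nu_l^2/\sqrt N)\ge24\sqrt n$, and so $x_l\ge\min(\nu_l,\nu_l^2/\sqrt N)/6$. This proves the left side of (10).

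Next, $K(M)\le\log J$, where
$$J=\mathrm E\Lambda_M(Z)^2=\mathrm E\exp\sum_{i,j\le m_0}\nu_i\nu_jU_{ij}V_{ij}.$$
Write an $N\times m_0$ standard Gaussian matrix in polar form $G=U_0P$. The factors are independent, $U_0$ is a Haar frame, and $\mathrm EP=cI$. The identities $\mathrm E\operatorname{tr}P^2=Nm_0$ and $\mathrm E\operatorname{tr}P^4=Nm_0(N+m_0+1)$, with Hölder's inequality, give
$$c^2\ge N^2/(N+m_0+1)\ge N/3.$$
Since $\mathrm E[G/c\mid U_0]=U_0$, replacing $U_0$ by $G/c$ can only increase $J$. Integrating over $G$ and using $\sum_{i,j}\nu_i^2\nu_j^2V_{ij}^2\le\sum_l\nu_l^4$ proves the right side of (10). Making the same replacement for $V$ gives, when $\kappa\lambda_1^2<1$,
$$\log J\le-\frac12\sum_{i,j}\log(1-\kappa\lambda_i\lambda_j)\le\frac{\kappa\|M\|^4}{2Nn(1-\kappa\lambda_1^2)}. \tag{13}$$

Finally, let $K'\ge0$ be the divergence of $\tilde M+Z$ from $\sqrt{1+\omega}\,Z$. Then
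$$K(M)=K'+Nn(\omega-\log(1+\omega))/2,$$
which proves (11). Bounding $K'$ by the logarithm of the second moment of the corresponding likelihood ratio gives
$$e^{K'}\le\Big(1+\frac{\omega^2}{1+2\omega}\Big)^{Nn/2}e^{-\omega\|M\|^2/(1+2\omega)}\,\mathrm E\exp\Big(\frac{1+\omega}{1+2\omega}\langle M,\tilde M\rangle\Big)\le J\exp\Big(-\frac{Nn\omega^2}{2(1+2\omega)}\Big).$$
Together with (13) and $\omega-\log(1+\omega)\le\omega^2/2$, this proves (12). ∎

Define $\psi(x)=\sqrt N+\sqrt n$ for $x^4\le Nn$, and $\psi(x)=\sqrt{(x^2+N)(x^2+n)}/x$ otherwise. Its derivative
$$\psi'(x)=\frac{(1-Nn/x^4)_+}{\sqrt{(1+N/x^2)(1+n/x^2)}}$$
is nondecreasing and at most $x/\sqrt N$.

**Lemma 3.** *If $m_0=o(n)$ and $\lambda^*\ge\max(1,\lambda_1)$, then*
$$\mathrm E\max_{l\le m_0}\big(\nu_l(M+Z)-\psi(\nu_l)\big)^2=o(n\lambda^{*2}).$$

*Proof.* Passing to subsequences, assume that $y$ converges and that $\lambda^*$ is bounded or tends to infinity. Let $Y_1$ now be the first $m_0$ rows of $M+Z$, and $Z_2$ the rest. Put
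$$H=Y_1^\top Y_1/\sqrt{Nn},\qquad W=(Z_2^\top Z_2-NI)/\sqrt{Nn}.$$
The operator norm of $Y_1Y_1^\top-\operatorname{diag}(\nu_l^2+n)$ is $O_P(\nu_1\sqrt{m_0}+\sqrt{nm_0})$. Hence the nonzero eigenvalues of $H$ are $\lambda_l+\sqrt y+o_P(\lambda^*)$, uniformly in $l\le m_0$.

The matrix $W$ is independent of $H$ and rotationally invariant, and (F3) applies to it. By (F1), its operator norm is $O_P(1)$ and its largest eigenvalue is at most $2+\sqrt y+o_P(1)$.

Let $e_1\ge e_2\ge\cdots$ be the eigenvalues of $H+W$. Set $x(\lambda)=\lambda+\lambda^{-1}+\sqrt y$ for $\lambda\ge1$, and $x(\lambda)=2+\sqrt y$ otherwise. We claim that
$$\max_{l\le m_0}|e_l-x(\lambda_l)|=o_P(\lambda^*). \tag{14}$$
If $\lambda^*\to\infty$, this follows from Weyl's inequality.

Suppose $\lambda^*$ is bounded, and fix $\lambda>1$. With probability tending to one, $G=(x(\lambda)I-W)^{-1}$ is positive definite with bounded operator norm. The number of $e_l$ above $x(\lambda)$ then equals the number of eigenvalues of $H^{1/2}GH^{1/2}$ above one.

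Concentration on the sphere and a net of size $9^{m_0}$ show that the compression of $G$ to the range of $H$ is within $O_P(\sqrt{m_0/n})$ of $(n^{-1}\operatorname{tr}G)I$ in operator norm. By (F3), the nonzero eigenvalues of $H^{1/2}GH^{1/2}$ are therefore $(\lambda_l+\sqrt y)/(\lambda+\sqrt y)+o_P(1)$. So, for each $\alpha>0$, with probability tending to one and for all $l\le m_0$,
$$\lambda_l>\lambda+\alpha\ \Rightarrow\ e_l>x(\lambda),\qquad \lambda_l<\lambda-\alpha\ \Rightarrow\ e_l\le x(\lambda).$$
Also $e_{m_0}\ge2+\sqrt y-o_P(1)$, by (F3) and the positivity of $H$. A finite grid of values of $\lambda$ now gives (14).

Since $\psi^2(\nu_l)=N+\sqrt{Nn}\,x(\lambda_l)$, we obtain $\max_l|\nu_l(M+Z)-\psi(\nu_l)|=o_P(\sqrt n\lambda^*)$. This maximum is $1$-Lipschitz in $Z$, so its variance is at most one. The lemma follows. ∎

**Lemma 4.** *Under the assumptions of Lemma 3,*
$$K(M)=\frac n4\sum_l\varphi_y(\lambda_l)+o(m_0n\lambda^{*2}),\qquad \varphi_y(\lambda)=\int_1^{\max(1,\lambda)}\frac{2(z^2-1)^2\,dz}{z^2(z+\sqrt y)(1+\sqrt y\,z)}.$$
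*Moreover, $\varphi(\lambda)/\{(1+\sqrt y)(1+\sqrt y\lambda)\}\le\varphi_y(\lambda)\le\varphi(\lambda)$.*

*Proof.* The last assertion follows from $\varphi'(z)=2(z^2-1)^2/z^3$. Put
$$Y_t=t\tilde M+Z,\qquad \hat M=\mathrm E[\tilde M\mid Y_t],\qquad e(t)=(\mathrm E\|\hat M\|^2)^{1/2},\qquad S=\lambda^*\sqrt{m_0n}.$$
Let $g(t)=(\nu_l\psi'(t\nu_l))_l$ for $t>0$, and $g(t)=0$ for $t\le0$. We show that, for fixed $\gamma\in(0,1)$ and uniformly in $t\in(0,1]$,
$$\|g(t-\gamma)\|-o(S)\le e(t)\le\|g(t+\gamma)\|+o(S). \tag{15}$$
Lemma 3 holds along arbitrary sequences, so it applies uniformly to $tM$, $0\le t\le2$.

For the lower bound, assume $t>\gamma$. Let $E$ have the singular vectors of $Y_t$ and the nonincreasing singular values $g_l(t-\gamma)$. Von Neumann's trace inequality gives
$$\gamma\langle E,\tilde M\rangle\ge\sum_lg_l(t-\gamma)\big(\nu_l(Y_t)-\nu_l(Y_{t-\gamma})\big).$$
By Lemma 3 and the convexity of $\psi$, the mean of the right side is at least $\gamma\|g(t-\gamma)\|^2-o(S)\|g(t-\gamma)\|$. On the other hand, $\mathrm E\langle E,\tilde M\rangle=\mathrm E\langle E,\hat M\rangle\le\|g(t-\gamma)\|e(t)$. This proves the left side of (15).

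For the upper bound, note that $t\hat M$ is the gradient at $Y_t$ of the convex invariant function $\log\Lambda_{tM}$. Hence $\langle\hat M,UY_tV^\top-Y_t\rangle\le0$ for all orthogonal $U,V$, which means that $\langle\hat M,Y_t\rangle=\sum_l\nu_l(\hat M)\nu_l(Y_t)$. Consequently,
$$\gamma\langle\hat M,\tilde M\rangle\le\sum_l\nu_l(\hat M)\Delta_l,\qquad \Delta_l=\nu_l(Y_{t+\gamma})-\nu_l(Y_t).$$
Fix an integer $\Gamma\ge2$. By Lemma 3, with $\Gamma m_0$ in place of $m_0$, the terms with $l\le\Gamma m_0$ have total mean at most $e(t)(\gamma\|g(t+\gamma)\|+o(S))$.

For $l>\Gamma m_0$, use $\nu_l(\hat M)\le\|\hat M\|/\sqrt{\Gamma m_0}$ and the interlacing bound $\Delta_l\le\nu_{l-m_0}(Y_t)-\nu_l(Y_t)$. The last differences telescope to at most $m_0(\nu_{m_0+1}(Y_t)-\nu_n(Y_t))$. In the notation of Lemma 3, this is at most $m_0(\nu_1(Z_2)-\nu_n(Z_2))$, whose second moment is $O(m_0^2n)$. These terms therefore have total mean at most $Ce(t)S/\sqrt\Gamma$. Since $\mathrm E\langle\hat M,\tilde M\rangle=e^2(t)$ and $\Gamma$ is arbitrary, (15) follows.

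The function $\|g(t)\|$ is nondecreasing and at most $2S$ for $t\le2$. Insert (15) in (F4) and let $\gamma\downarrow0$:
$$K(M)=\sum_l\int_0^{\nu_l}x\,\psi'(x)^2\,dx+o(S^2).$$
The substitution $x^2=z\sqrt{Nn}$ completes the proof. ∎

### 4.2. From the divergence to the Hamming risk

**Lemma 5.** *One always has $R_\varepsilon(\hat\eta)\le(1+o(1))s$. Let $h\to\infty$, $h\le s$, and fix $\gamma>0$. Let $K_*$ be the infimum of $K(M_h(\theta))$ over all $\theta\in\Theta(r/(1+\gamma)^2)$ with at most $h$ nonzero coordinates. Then $R_\varepsilon(\hat\eta)\le(1+o(1))h$ under either of the following conditions:*

(a) $K_*\gg hL$;

(b) $\log(s/h)=o(L)$ *and* $\liminf K_*/(hL)>\beta$.

*Proof.* Let $S$ be the active set, and let $B\subset S$ have size $h$. Write the singular values of the matrix with rows $\theta_u$, $u\in B$, as $\sqrt h\,\vartheta_l$. Then $\|\vartheta\|\ge r$. Since $(c_l)$ is nondecreasing and $(\vartheta_l)$ is nonincreasing, the trace inequality gives
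$$h\sum_lc_l^2\vartheta_l^2\le\sum_{u\in B}\sum_lc_l^2(O^\top\theta_u)_l^2\le h.$$
Thus $\vartheta\in\Theta(r)$. In (4), $Y_B=M+Z$, where $M$ has the singular values of $M_h(\vartheta)/\sqrt{1+\delta}$.

Rounding the ratios $\nu_l(M)/\nu_1(M)$ down produces $w\in\mathcal W_h$ with
$$M\prec(1+\delta)^2\nu_1(M)\,w\prec(1+\delta)^2M.$$
Hence, for every integer $j\le K_*$ and small $\varepsilon$,
$$M_{w,j}\prec(1+\delta)^{5/2}(1+\gamma)^{-2}M\prec M/(1+\gamma).$$
Take $j=O(hL)$. If $B$ is not suspicious, then $\log\Lambda_{M_{w,j}}(Y_B)\le h\log(p/h)+o(hL)$. By (7) and a union bound, the probability that some $h$-subset of $S$ is not suspicious is at most
$$\exp\{h\log(s/h)-\gamma(j-h\log(p/h))+o(hL)\}.$$
Under (a) or (b), we can choose $j$ so that this is at most $e^{-chL}\le1/p$ for some $c>0$.

Let $H$ be a smallest set meeting all suspicious sets. If every $h$-subset of $S$ is suspicious, then $\#(S\setminus H)<h$. Hence
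$$\sum_{u\in S}\mathrm E(1-\pi_u)\le h.$$
For $h=s$, this inequality holds with no assumption.

Let $N_0$ count the suspicious sets disjoint from $S$. Markov's inequality gives $\mathrm EN_0\le\sum_{i\ge1}2^{-i}=1$. Minimality of $H$ gives $\#H\le\#S+N_0$, so $\#(H\setminus S)\le\#(S\setminus H)+N_0$. The inactive labels are exchangeable, so each of them satisfies
$$\mathrm E\pi_u\le(h+1)/(p-\#S)\le4p^{-\beta}.$$

As a function of the noise, $\mathrm E_\zeta\pi_u$ equals $\mathcal T_\rho\pi_u$ with $\rho^2=1/(1+\delta)$. Since $0\le\pi_u\le1$, (F2) gives
$$\mathrm P(\hat\eta_u=1)\le\delta^{-2}(\mathrm E\pi_u)^{1+\delta/(2+\delta)}.$$
Applying Markov's inequality to the active labels as well, we obtain
$$R_\varepsilon(\hat\eta)\le\frac h{1-\delta}+(h+1)\,L\,(4p^{-\beta})^{\delta/(2+\delta)}=(1+o(1))h.\qquad∎$$

**Lemma 6.** *Let $h\to\infty$, $h\le s$, and fix $\gamma\in(0,1)$. Suppose that $\theta\in\Theta((1+\gamma)^2r)$ has $m_0=o(h)$ nonzero coordinates and that*
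$$\|\theta\|_\infty=o(\|\theta\|),\qquad \frac{h^2\|\theta\|_\infty^4}{\varepsilon^4\max(h,D)}=o(hL). \tag{16}$$
*Suppose also that, for every sequence of integers $b\le h$ with $b\asymp h$,*
$$K(M_b(\theta))\le b\log(p/h)+o(hL). \tag{17}$$
*Then $R_\varepsilon\ge(1-o(1))h$.*

*Proof.* Fix $\alpha\in(0,1)$. Put $q=1+\gamma$, $\tau=q^{-1/4}<1$ and $L_h=\log(p/h)\ge\beta L$.

*Step 1: the prior.* Let $G$ be an $h\times D$ standard Gaussian matrix. Set $M=G\operatorname{diag}(\theta)/(q\varepsilon)$, and let $M^B$ consist of the rows of $M$ indexed by $B$.

By Markov's inequality, a row of $\varepsilon M$ leaves the ellipsoid with probability at most $q^{-2}$. By Chebyshev's inequality and (16), its norm is below $r$ with probability $o(1)$. Hence all rows lie in $\Theta(r)$ with probability at least $c^h$, for some $c>0$.

Let $\#B=b\ge\alpha h$, and consider the relevant $b\times m_0$ block of $G$. By (F1) and Gaussian isoperimetry, with probability at least $1-e^{-C^2h/2}$ this block is within Frobenius distance $C\sqrt h$ of a matrix with operator norm at most $\sqrt b+\sqrt{m_0}+2$. On that event, for small $\varepsilon$,
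$$\sqrt q\,M^B=M'+\Delta,\qquad M'\prec\tau M_b(\theta),\qquad \|\Delta\|\le C\sqrt h\,\|\theta\|_\infty/\varepsilon.$$
Convexity of $K$, together with (10), (16) and (17), then gives
$$K(\sqrt q\,M^B)\le\tau K(M'/\tau)+(1-\tau)K(\Delta/(1-\tau))\le\tau bL_h+o(hL). \tag{18}$$
The remainder is deterministic and uniform in $B$. Call $B$ *regular* if $K(\sqrt qM^B)$ satisfies the final bound in (18).

Let $\mathcal E$ be the event that all rows of $\varepsilon M$ lie in $\Theta(r)$ and all $B$ with $\#B\ge\alpha h$ are regular. For $C$ large, a union bound gives $\mathrm P(\mathcal E)\ge c^h/2$.

Draw $G$ conditionally on $\mathcal E$, and draw $O$ independently from Haar measure. Form $h$ disjoint blocks of $P=\lfloor p/h\rfloor$ labels, and choose an independent uniform label $I_i$ in block $i$. Make $I_1,\dots,I_h$ active, with coefficient vectors equal to the rows of $\varepsilon MO^\top$. This prior is supported on the parameter set.

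*Step 2: marginal likelihood ratios.* Let $\ell_B$ be the likelihood ratio of $M^BO^\top+Z$ against $Z$ under the prior. Both the unconditioned law of $M^B$ and the regularity of $B$ are invariant under left rotations. Therefore
$$\ell_B\le\mathrm P(\mathcal E)^{-1}\,\mathrm E_G\big[\mathbb 1\{B\text{ is regular}\}\,\Lambda_{M^B}\big].$$
Minkowski's inequality and (8) give, for $\#B\ge\alpha h$,
$$\mathrm E\,\ell_B(Z)^q\le\exp\{\gamma\tau L_h\#B+o(hL)\}. \tag{19}$$

*Step 3: no fixed proportion can be found.* Fix $B_0\subset\{1,\dots,h\}$ of size $b_0=\lceil\alpha h\rceil$. Under a reference measure $\mathrm P_0$, let $(I_i)_{i\in B_0}$ be uniform and let $X$ be independent pure noise. The joint law of these variables under the prior has $\mathrm P_0$-density
$$F=\mathrm E_{I'}\,\ell_{\{1,\dots,h\}}(X_{I'}/\varepsilon),$$
where $I'$ agrees with $I$ on $B_0$ and is drawn afresh elsewhere.

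Under the prior, the rows outside $I$ are independent noise. Sorting $I'$ by the set $B$ on which it agrees with $I$, we get
$$\mathrm E[F\mid I,X_I]\le\sum_{B\supset B_0}P^{-(\#B-b_0)}\,\ell_B(X_{I_B}/\varepsilon).$$
The function $x^\gamma$ is concave and subadditive. By (19), and since $\tau<1$,
$$\mathrm E_0F^q=\mathrm EF^\gamma\le\sum_{B\supset B_0}P^{-\gamma(\#B-b_0)}\,\mathrm E\,\ell_B(Z)^q\le\exp\{\gamma\tau b_0L_h+o(hL)\}.$$

Let $\tilde S$ be the set chosen by any selector, and consider the event
$$E_{B_0}=\{\#\tilde S\le2h,\ I_i\in\tilde S\text{ for all }i\in B_0\}.$$
A product of nonnegative integers whose sum is at most $2h$ is at most $4^h$. Hence $\mathrm P_0(E_{B_0})\le4^hP^{-b_0}$, and Hölder's inequality gives
$$\mathrm P(E_{B_0})\le\exp\{-\gamma(1-\tau)b_0L_h/q+o(hL)\}.$$
The sum over the at most $2^h$ choices of $B_0$ tends to zero. With probability tending to one, either $\#\tilde S>2h$ or $\tilde S$ contains fewer than $\alpha h$ active labels. In both cases the loss is at least $(1-\alpha)h$. Let $\alpha\downarrow0$. ∎

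### 4.3. Completion of the proofs

We first record some consequences of (3). A vector with equal coordinates and norm at most $2r$, supported on the first $j\le m/A$ coordinates, lies in the ellipsoid. Every $\theta$ in the ellipsoid satisfies
$$\sum_{l\ge A^i(m+1)}\theta_l^2\le4^{-i}r^2,\qquad i\ge1. \tag{20}$$
The flat vector on the first $m$ coordinates gives $v(r)\le r^2/m$, and (20) gives $v(r)\gtrsim r^2/m$. Thus $h_*\asymp Dm^2/\mu^2$.

Next, for $r'\le r$, $\alpha\in(0,1)$ and small $\varepsilon$,
$$v\big(r'\sqrt{1+\alpha/(5A)}\big)\le(1+2\alpha)\,v(r'). \tag{21}$$
Indeed, moving mass to lower indices shows that a minimizer for $v=v(r')$ may be taken with norm $r'$, with $\theta_l^2=v$ for $l\le j=\lfloor r'^2/v\rfloor$, and with $\theta_l=0$ for $l>j+1$. Here $j\ge m$. Put $i=\lfloor j/(2A)\rfloor$. Add $2\alpha v$ to $\theta_l^2$ for $l\le i$, and subtract $\alpha v$ for $j-i<l\le j$. By (3), the new vector stays in the ellipsoid. Its squared norm has grown by $\alpha vi\ge\alpha r'^2/(5A)$, which proves (21).

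For a given $h$, write
$$n=\min(h,D),\qquad \lambda_l(\theta)=\sqrt{h/D}\,\theta_l^2/\varepsilon^2,\qquad \bar\lambda=\sqrt{h/D}\,\mu/m\asymp\sqrt{h/h_*}.$$
For a constant $\Gamma$, call a coordinate *large* if $\theta_l^2>\Gamma r^2/m$. If the squares of the large coordinates sum to at least $xr^2$ and $\Gamma\bar\lambda\ge576$, then (10) gives
$$K(M_h(\theta))\ge\frac x{72}\min\big(h\mu,\ \Gamma mn\bar\lambda^2\big). \tag{22}$$

*Proof of Theorem 1.* (i) Fix $\alpha>0$ and put $h=\lceil(1+\alpha)^4h_*\rceil$. If $h>s$, use the first assertion of Lemma 5. Otherwise, the assumptions give
$$\bar\lambda\asymp1,\qquad m\ll n,\qquad \min(h\mu,mn)\gg hL.$$
By (21), there is $\gamma>0$ with $v(r/(1+\gamma)^3)>v(r)/(1+\alpha)$. Put $2x=(1+\gamma)^{-4}-(1+\gamma)^{-6}$, and fix $\Gamma$ with $\Gamma\bar\lambda\ge576$.

Let $\theta\in\Theta(r/(1+\gamma)^2)$ have at most $h$ nonzero coordinates. Its coordinates with $\theta_l^2>v(r)/(1+\alpha)$ have squares summing to at least $2xr^2$. Otherwise, deleting them would contradict the choice of $\gamma$. Each of these coordinates has $\lambda_l(\theta)>1+\alpha$.

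If the large coordinates carry at least $xr^2$, then (22) gives $K(M_h(\theta))\gg hL$. If they do not, at least $xm/\Gamma$ coordinates have $\lambda_l(\theta)>1+\alpha$. Apply Lemma 4 to a matrix of rank $\lceil xm/\Gamma\rceil$ whose nonzero $\lambda_l$ all equal $1+\alpha$. By monotonicity, $K(M_h(\theta))\gtrsim mn\gg hL$.

Both bounds are uniform in $\theta$, so Lemma 5(a) gives $R_\varepsilon(\hat\eta)\le(1+o(1))h$. Let $\alpha\downarrow0$.

(ii) Put $h=\min(s,\lfloor(1+\alpha)^{-4}h_*\rfloor)$, so that $h\gg L$. By (21), choose $\gamma>0$ with $(1+\gamma)^2\le2$ and $v((1+\gamma)^2r)\le(1+\alpha)v(r)$. We choose $\theta$ in one of two ways.

- If $m\le A\sqrt{hL}$, take the minimizer for $v((1+\gamma)^2r)$ of the form described above. It has $O(m)$ nonzero coordinates, and $\max_l\lambda_l(\theta)\le1/(1+\alpha)$.
- If $m>A\sqrt{hL}$, take the flat vector of norm $2r$ on the first $\lfloor\sqrt{hL}\rfloor$ coordinates. Then $\max_l\lambda_l(\theta)=O(\mu/\sqrt{DL})=o(1)$.

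In both cases $\theta\in\Theta((1+\gamma)^2r)$, its support has size $o(n)$, and (16) holds. For $b\le h$ with $b\asymp h$, (12) gives $K(M_b(\theta))=O(h\mu^2/D)=o(hL)$. Lemma 6 yields $R_\varepsilon\ge(1-o(1))h$. Let $\alpha\downarrow0$. ∎

*Proof of Theorem 2.* Here $mD\bar\lambda^2\asymp hL$. Along any subsequence with $\bar\lambda\to0$, we have $a_h(r)=0$ eventually and $h\ll h_*$. Then the hypothesis of (i) fails, and (ii) follows from Theorem 1(ii).

We may therefore assume $\liminf\bar\lambda>0$. Then $h\gg D$ and $\sqrt{D/h}\,\bar\lambda=\mu/m\to0$. Put
$$\Phi(\theta)=\frac D4\sum_l\varphi(\lambda_l(\theta)),\qquad\text{so that}\qquad \inf_{\Theta(r)}\Phi=\frac h2a_h^2(r).$$
Let $\theta'$ be obtained from $\theta$ by deleting its large coordinates and those with $l>\Gamma m$. For fixed $\Gamma$, Lemma 4 and the monotonicity of $\varphi(x)/x^2$ give, uniformly in $\theta$,
$$K(M_h(\theta'))=\Phi(\theta')+o(hL),\qquad K(M_b(\theta'))\le\frac bh\Phi(\theta')+o(hL)\quad(b\le h,\ b\asymp h). \tag{23}$$

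The function $t\mapsto a_h^2(\sqrt t\,r)$ is nonnegative and convex on $[0,4]$, because (5) is a convex problem in the variables $\theta_l^2$. The flat vector of norm $2r$ on $\lfloor m/A\rfloor$ coordinates bounds it by $O(\mu^2/m)=O(L)$. It is therefore Lipschitz near $t=1$ with constant $O(L)$. For some small fixed $\gamma>0$, the hypothesis of (i) thus remains true at $r/(1+\gamma)^3$, and that of (ii) at $(1+\gamma)^3r$.

(i) Define $x$ from $\gamma$ as in the previous proof. Let $\theta\in\Theta(r/(1+\gamma)^2)$ have at most $h$ nonzero coordinates. If $\|\theta'\|\ge r/(1+\gamma)^3$, then monotonicity and (23) give
$$K(M_h(\theta))\ge\frac h2a_h^2\big(r/(1+\gamma)^3\big)-o(hL)\ge(\beta+c)hL$$
for some fixed $c>0$.

Otherwise, the deleted coordinates have squares summing to at least $2xr^2$. For $\Gamma$ large, (20) shows that the large coordinates carry at least $xr^2$. Since $\mu\gg L$ and $mD\bar\lambda^2\asymp hL$, (22) gives $K(M_h(\theta))\ge2hL$ once $\Gamma$ is large enough. Lemma 5(b) now applies.

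(ii) Let $\theta$ minimize $\Phi$ over $\Theta((1+\gamma)^3r)$, so that $\Phi(\theta)\le\beta hL$. Suppose that the squares of its large coordinates sum to $xr^2$. Since $\varphi(z)\ge z^2/2$ for $z\ge6$, we have $\Phi(\theta)\ge x\Gamma mD\bar\lambda^2/8$ for $\Gamma$ large. Hence $x=O(1/\Gamma)$.

Together with (20), this shows that $\theta'\in\Theta((1+\gamma)^2r)$ for a sufficiently large fixed $\Gamma$. The vector $\theta'$ has $O(m)=o(h)$ nonzero coordinates, and $\|\theta'\|_\infty^2=O(r^2/m)$, so it satisfies (16). Condition (17) follows from (23) and
$$\Phi(\theta')\le\beta hL\le h\log(p/h).$$
Lemma 6 completes the proof. ∎

*Proof of Corollary 1.* If $s\gg mD/L$, choose $h=o(s)$ with $h\gg mD/L$ and $\log(s/h)=o(L)$. By (6), $a_h^2(r)=a^2(r)-o(L)$. Theorem 2(i) gives $R_\varepsilon(\hat\eta)=o(s)$.

Conversely, $h_*\asymp mD/L$ at this scale. If $s=O(mD/L)$ along a subsequence, Theorem 1(ii) gives $R_\varepsilon\gtrsim s$ along it. ∎

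*Proof of Theorem 3.* (i) Take $h=\lceil s/L\rceil$. For small $\gamma$, there is $\beta'>\beta$ such that every $\theta\in\Theta(r/(1+\gamma)^2)$ satisfies
$$\omega=\frac{\|\theta\|^2}{\varepsilon^2D}\ge2\sqrt{\beta'L/D}.$$
Since $L\ll D$, (11) gives $K_*\ge(\beta'-o(1))hL$. Apply Lemma 5(b).

(ii) Take $h=s$. Choose $\gamma>0$ with $(1+\gamma)^2\le2$ and $(1+\gamma)^4\mu\le2\sqrt{\beta DL}$ for small $\varepsilon$. Let $\theta$ be the flat vector of norm $(1+\gamma)^2r$ on the first $m_0=\lfloor\min(m/A,s^{3/4})\rfloor$ coordinates.

Then $m_0\to\infty$, $m_0\ll n$ and $\max_l\lambda_l(\theta)=O(\sqrt{sL}/m_0)=o(1)$, so (16) holds. In (12), applied to $M_b(\theta)$ with $b\asymp s$, we have $\kappa\to1$ and $\omega\to0$. Hence
$$K(M_b(\theta))\le(1+o(1))\frac{b\|\theta\|^4}{4\varepsilon^4D}\le\beta bL+o(sL).$$
Lemma 6 gives $R_\varepsilon\ge(1-o(1))s$. The zero selector has risk at most $s$. ∎
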